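# Optimal controls for linear mean-field forward-backward stochastic differential equations with noisy observation: a convexity criterion and a critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition technique for a partially observed linear mean-field forward-backward system minimizes the cost over controls adapted to the uncontrolled observation. We ask whether a minimizer can be computed from the observation it actually produces. For linear-quadratic problems with nonnegative state weights, no cross term, control weight $\exp(-t^{-\kappa})$ and an observation not containing the control directly, the answer is always yes if $\kappa\le3$. For every $\kappa>3$ there is a scalar time-varying problem whose unique minimizer fails this test, so that no optimal control exists. For relative degree $d$, the critical exponent is $2d+1$. For convex costs and dynamics affine in the control, the answer is yes whenever the running cost is uniformly convex in an affine observation drift, or is uniformly convex in the control and the observation is Lipschitz in the control. Under compact convex constraints this gives optimal output feedbacks without any nondegeneracy of the filter. The Lipschitz condition cannot be weakened to Hölder continuity of all orders below one.

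## 1. Introduction

### 1.1. Notation

Fix $T>0$. Let $(w,\tilde w)$ be a Brownian motion in $\mathbb R^{r+\tilde r}$, and let $\xi$ be an independent, possibly degenerate, Gaussian vector in $\mathbb R^n$. They generate the filtration $(\mathscr F_t)$. All filtrations are completed, and $\mathscr F^Y_t$ is the filtration of a process $Y$.

We write $\|F\|^2=\mathbb E|F|^2$ for a random variable and $\|v\|_2^2=\mathbb E\int_0^T|v_t|^2dt$ for a process. Controls are predictable and are identified when equal $dt\times d\mathbb P$-a.e. Suprema in time are essential suprema. For a set of times $I$, put $Y(I)=\int 1_I\,dY$. The constant $C$ may change between occurrences.

### 1.2. Motivation

Wang, Xiao and Xing [17] consider a firm which controls its cash balance
$$dx^v_t=(a_tx^v_t+\bar a_t\mathbb Ex^v_t+b_tv_t+\bar b_t)dt+c_tdw_t$$
and observes it through its log stock price $Y^v$. The firm weighs control effort and risk against a recursive utility. Their method finds the best strategy as a functional of $Y^0$, the price that would have been quoted without intervention.

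The firm never sees $Y^0$. It has to reconstruct it by subtracting the effect of its earlier decisions, which themselves depended on $Y^0$. In discrete time this is an induction. In continuous time the induction has no first step. It is therefore conceivable that the best strategy destroys the information needed to carry it out.

### 1.3. Problem statement

Consider the mean-field forward-backward stochastic differential equation (FBSDE)
$$
\left\{\begin{aligned}
dx^v_t&=(a_tx^v_t+\bar a_t\mathbb Ex^v_t+b_tv_t+\bar b_t)dt+c_tdw_t,\\
-dy^v_t&=(\alpha_tx^v_t+\bar\alpha_t\mathbb Ex^v_t+\beta_ty^v_t+\bar\beta_t\mathbb Ey^v_t+\gamma_tz^v_t+\bar\gamma_t\mathbb Ez^v_t\\
&\qquad+\tilde\gamma_t\tilde z^v_t+\bar{\tilde\gamma}_t\mathbb E\tilde z^v_t+\psi_tv_t+\bar\psi_t)dt-z^v_tdw_t-\tilde z^v_td\tilde w_t,\\
x^v_0&=\xi,\qquad y^v_T=\rho x^v_T+\bar\rho\,\mathbb Ex^v_T,
\end{aligned}\right.\tag{1}
$$
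with observation
$$dY^v_t=(f_tx^v_t+\bar f_t\mathbb Ex^v_t+g(t,v_t))dt+h_td\tilde w_t,\qquad Y^v_0=0,\tag{2}$$
and cost
$$J[v]=\mathbb E\Big[\int_0^Tl(t,x^v_t,\mathbb Ex^v_t,v_t)dt+\phi(x^v_T,\mathbb Ex^v_T)+\varphi(y^v_0)\Big].\tag{3}$$
Problem (MFC) of [17] is to minimize $J$ over controls adapted to both $Y^0$ and $Y^v$. Dropping the second requirement does not change the infimum. Our question is when a minimizer of the easier problem satisfies that requirement.

### 1.4. Historical retrospect and contribution of this paper

Wonham's separation theorem [18] uses Lipschitz feedbacks and a square invertible observation matrix. Lindquist [10] proposed solving a problem with a fixed filtration first and constructing the feedback afterwards. The admissible class used here goes back to Bensoussan [3]. Georgiou and Lindquist [6] survey the subject and treat quadratic costs.

In the linear-quadratic (LQ) problems of Sun and Xiong [14] and of [17], admissibility is checked on an explicit linear feedback. In [17] this is done when the generator does not involve $z$ or $\tilde z$, the function $\varphi$ is linear, and $g$ does not depend on the control.

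For general partially observed diffusions, Fleming and Pardoux [5] obtain existence in a wider class allowing randomization. Beneš, Karatzas and Rishel [2] give a Bayesian adaptive problem, with an unknown parameter multiplying the control, that has no strict-sense optimal law. Tsirelson [15] discovered that an adapted drift can fail to be causally invertible. Üstünel [16] characterizes invertibility by an entropy identity and applies it to a variational problem with quadratic energy.

We contribute three results.

- **A critical exponent** (Theorems 4.1 and 4.2). In the LQ problem of relative degree $d$, every minimizer is admissible if the coercivity in the control decays no faster than $\exp(-Ct^{-(2d+1)})$ as $t\downarrow0$. No larger exponent works. The failure is caused by the backward equation: without it, any positive coercivity suffices.
- **Existence under convexity** (Theorems 3.1 and 3.2). Under either of the uniform convexity conditions (A1) and (A2) below, all minimizers are admissible, and one exists if the control set is compact. No rank condition is imposed on $c$ or $f$, and (A1) allows zero control cost.
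- **The role of the feedthrough $g$** (Theorem 3.3). If $g$ is only Hölder of all orders below one, a uniformly convex quadratic problem can have no optimal control.

To our knowledge these results are new, and the second is new even without backward or mean-field terms.

Several tools are borrowed. Testing a minimizer along an auxiliary semigroup is the idea of the flow interchange method [12]. Lemma A.1 is a version of the Lusin–Lipschitz estimate of Ambrosio, Bruè and Trevisan [1]. Using such estimates for uniqueness is in the spirit of Crippa and De Lellis [4]. The sign recursion in Lemma 2.2 is a two-point version of Tsirelson's mechanism.

Section 2 states three preliminary lemmas. Section 3 treats convex costs and Section 4 the LQ case. Section 5 returns to the firm, and Section 6 lists limitations. The Appendix proves the lemmas.

## 2. Problem formulation and preliminary

The coefficients in (1) and (2), other than $g$, are deterministic, measurable and bounded, and so is $h^{-1}$. The function $g$ is Borel with $|g(t,v)|\le C(1+|v|)$. The set $U\subseteq\mathbb R^k$ is nonempty, closed and convex. The costs $l,\phi,\varphi$ are Borel and are $C^1$ in the variables other than $t$. They grow at most quadratically, and their derivatives at most linearly, uniformly in $t$.

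Define $(x^0,Y^0)$ by deleting $bv+\bar b$ and $g$ from (1) and (2). Put $\mathscr G_t=\mathscr F^{Y^0}_t$ and $x^{v,1}=x^v-x^0$. Then
$$Y^v_t=Y^0_t+\int_0^tG^v_s\,ds,\qquad G^v_t=f_tx^{v,1}_t+\bar f_t\mathbb Ex^{v,1}_t+g(t,v_t).\tag{4}$$
Let $\mathscr U^0_{ad}$ consist of the $U$-valued $\mathscr G_t$-predictable processes with $\mathbb E\sup_t|v_t|^2<\infty$.

**Definition 2.1.** A control $v\in\mathscr U^0_{ad}$ is *admissible*, written $v\in\mathscr U_{ad}$, if it is $\mathscr F^{Y^v}_t$-adapted. An *optimal control* minimizes $J$ over $\mathscr U_{ad}$. An *open-loop minimizer* minimizes $J$ over $\mathscr U^0_{ad}$.

We use two facts from [17, Proposition 2.1 and Theorem 2.1]. Every admissible $v$ satisfies $\mathscr F^{Y^v}_t=\mathscr G_t$, and $J$ has the same infimum over $\mathscr U_{ad}$ and $\mathscr U^0_{ad}$. Hence *the optimal controls are exactly the admissible open-loop minimizers.*

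We also need some Gaussian calculus [7]. Let $\mathcal H$ be the Gaussian Hilbert space spanned by $\xi-\mathbb E\xi$, $w$ and $\tilde w$. Let $\mathcal H_t$ be the closed subspace spanned by $Y^0_s-\mathbb EY^0_s$, $s\le t$, with orthogonal projection $\pi_t$. Write $\Pi_i$ for the projection onto the $i$th Wiener chaos.

A contraction $S$ of $\mathcal H$ has a second quantization $\Gamma(S)$, whose norm on the $i$th chaos is $\|S\|^i$. In particular,
$$\mathbb E[\,\cdot\mid\mathscr G_t]=\Gamma(\pi_t),\qquad P_\varepsilon=\Gamma(e^{-\varepsilon}I)=\sum_ie^{-i\varepsilon}\Pi_i.$$
The Ornstein–Uhlenbeck operator $P_\varepsilon$ is Markov, preserves expectations, and commutes with conditioning on $\mathscr G_t$. Set
$$\mathcal E(F)=\sum_i i\|\Pi_iF\|^2,\qquad \Pi_{i,\tau}=\Pi_i\,\mathbb E[\,\cdot\mid\mathscr G_\tau].$$
When finite, $\mathcal E(F)$ is the squared $L^2$ norm of the Malliavin derivative $DF$. The operators $P_\varepsilon$ and $\Pi_{i,\tau}$ act on processes time by time and preserve $\mathscr G_t$-adaptedness.

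Let $\mathbb Q$ be the law of $Y^0$. We represent $\mathscr G_t$-predictable processes as nonanticipative Borel functionals of the path $\omega$ of $Y^0$. The functional $G^u(\omega)$ is computed from $u(\omega)$ path by path, with the expectations held fixed.

**Lemma 2.1.** *Let $u\in\mathscr U^0_{ad}$, $d\ge0$, and let $\theta$ be $\mathscr G_t$-predictable with $\|\theta\|_2<\infty$. Suppose that for all $\omega,\omega'$ in a set of full $\mathbb Q$-measure there is a finite $C_{\omega,\omega'}$ such that*
$$\int_0^t|G^u_s(\omega)-G^u_s(\omega')|^2ds\le C_{\omega,\omega'}\,t^{2d}\int_0^t|\theta_s(\omega)-\theta_s(\omega')|^2ds,\qquad t\le T.\tag{5}$$
*Then $u$ is admissible in each of the following cases:*

*(i) $\int_0^Tt^{2d}\mathcal E(\theta_t)dt<\infty$;*

*(ii) $\theta$ has a.s. bounded paths and $\int_s^Tt^{2d}\mathcal E(\theta_t)dt=o(\log(1/s))$ as $s\downarrow0$.*

For the opposite direction we use the clipped waves
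$$S_j(x)=\max\{-1,\min\{1,j^2\sin x\}\}.$$

**Lemma 2.2.** *Let $\tilde r=1$, $h=1$, $\mathbb EY^0=0$, $u\in\mathscr U^0_{ad}$ and $t_j\downarrow0$. For all large $j$, let $\Theta_j=\int_0^{t_j}\ell_j\,dY^0$, with $\ell_j\in L^2$ deterministic and $\|\Theta_j\|\ge1$. Suppose that:*

*(a) there are $Z_j\in\mathcal H$ with $\|Z_j\|\to0$, $Z_j\perp\mathcal H_{t_{j+1}}$, $\mathbb E[Z_j\Theta_j]=\pi$, and $\mathbb E[Z_j\Theta_i]=0$ for $i<j$;*

*(b) almost surely, $\int_0^{t_j}\ell_jG^u\,dt=\frac\pi2S_{j+1}(\Theta_{j+1})+O(j^{-3})$.*

*Then $u$ is not admissible.*

The last lemma concerns the backward equation. Write $y^v_0-y^{v'}_0=\mathcal Y(v-v')$. Here $\mathcal Y$ is a bounded linear operator from the square-integrable $\mathscr G_t$-predictable processes to $L^2(\mathscr F_0)$.

**Lemma 2.3.** *The operator $\mathcal Y$ is compact. There are numbers $q_\tau<1$, with $q_\tau\le C\sqrt\tau$, such that*
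$$\|\mathcal Y\,\Pi_{i,\tau}v\|\le Cq_\tau^i\|v\|_2,\qquad i\ge0,\quad 0<\tau\le T.\tag{6}$$

## 3. Optimal solution of Problem (MFC)

### 3.1. Existence

Throughout this subsection, $x\mapsto\phi(x,\bar x)$ is convex, and one of the following holds for some $\delta>0$.

**(A1).** $g(t,v)=\tilde g_tv+\bar g_t$ with bounded coefficients, and $l(t,x,\bar x,v)-\delta|f_tx+\tilde g_tv|^2$ is convex in $(x,v)$.

**(A2).** $g$ is Lipschitz in $v$ on bounded sets, uniformly in $t$, and $l(t,x,\bar x,v)-\delta|v|^2$ is convex in $(x,v)$.

We assume no convexity in $\bar x$ and none of $\varphi$.

**Theorem 3.1.** *Under these assumptions, every open-loop minimizer is admissible, and hence is an optimal control.*

**Proof.** Let $u$ be an open-loop minimizer. Put $\vartheta_t=f_tx^u_t+\tilde g_tu_t$ under (A1), and $\vartheta_t=u_t$ under (A2).

The process $u^\varepsilon=P_\varepsilon u$ is adapted and $U$-valued, and $\sup_t|u^\varepsilon_t|\le P_\varepsilon\sup_t|u_t|$. Thus $u^\varepsilon\in\mathscr U^0_{ad}$. Since $x^0_t-\mathbb Ex^0_t$ lies in the first chaos, linearity gives
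$$\mathbb Ex^{u^\varepsilon}_t=\mathbb Ex^u_t,\qquad x^{u^\varepsilon}_t=P_\varepsilon x^u_t+(1-e^{-\varepsilon})(x^0_t-\mathbb Ex^0_t).$$
By (6) with $\tau=T$,
$$\|y^{u^\varepsilon}_0-y^u_0\|\le C\sum_i(1-e^{-i\varepsilon})q_T^i\le C\varepsilon.$$
The growth bounds on the derivatives of the costs now yield
$$J[u^\varepsilon]\le\mathbb E\Big[\int_0^Tl(t,P_\varepsilon x^u_t,\mathbb Ex^u_t,P_\varepsilon u_t)dt+\phi(P_\varepsilon x^u_T,\mathbb Ex^u_T)+\varphi(y^u_0)\Big]+C\varepsilon.$$

Apply Jensen's inequality for $P_\varepsilon$ to $\phi$ and to the convex function in (A1) or (A2). We obtain
$$J[u]\le J[u^\varepsilon]\le J[u]-\delta\int_0^T\big(\|\vartheta_t\|^2-\|P_\varepsilon\vartheta_t\|^2\big)dt+C\varepsilon.$$
Consequently,
$$\sum_i\frac{1-e^{-2i\varepsilon}}{\varepsilon}\int_0^T\|\Pi_i\vartheta_t\|^2dt\le\frac C\delta.$$
Letting $\varepsilon\downarrow0$, Fatou's lemma gives $\int_0^T\mathcal E(\vartheta_t)dt<\infty$.

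Under (A1), $G^u$ differs from $\vartheta-fx^0$ by a deterministic function. So Lemma 2.1(i) applies with $\theta=G^u$ and $d=0$. Under (A2), the paths of $u$ are bounded, so (5) holds with $\theta=u$ and $d=0$. Lemma 2.1(i) applies again. $\square$

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, suppose either that $U$ is compact, or that (A2) holds and $J[v]\to\infty$ as $\|v\|_2\to\infty$ along $U$-valued $\mathscr G_t$-predictable processes. Then Problem (MFC) has an optimal control.*

**Proof.** We first minimize over all square-integrable $U$-valued $\mathscr G_t$-predictable processes. A minimizing sequence $v_j$ is bounded, so we may assume that it converges weakly to some $u$ in the same class.

Then $\mathbb Ex^{v_j}\to\mathbb Ex^u$ uniformly. By Lemma 2.3, $y^{v_j}_0\to y^u_0$ in $L^2$. Replacing these arguments of $J[v_j]$ by their limits therefore costs $o(1)$. The remaining functional is convex and continuous, hence weakly lower semicontinuous. Thus $u$ is a minimizer.

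If $U$ is compact, then $u\in\mathscr U^0_{ad}$. Otherwise fix $\nu\in U$. The first variation, computed as in the proof of [17, Theorem 3.1], gives
$$\mathbb E\big[\langle l_v(t,x^u_t,\mathbb Ex^u_t,u_t)+b_t^\top p_t-\psi_t^\top k_t,\ \nu-u_t\rangle\mid\mathscr G_t\big]\ge0.$$
Here $(k,p)$ solves a decoupled linear adjoint system with square-integrable data, so $\mathbb E\sup_t(|k_t|^2+|p_t|^2)<\infty$. The strong monotonicity of $l_v$ in (A2) implies
$$2\delta|u_t-\nu|\le C\,\mathbb E\Big[1+\sup_s(|x^u_s|+|p_s|+|k_s|)\,\Big|\,\mathscr G_t\Big].$$
Doob's inequality shows that $u\in\mathscr U^0_{ad}$. Theorem 3.1 completes the proof. $\square$

**Corollary 3.1.** *Consider $dx=(ax+bv)dt+c\,dw$ and $dY=fx\,dt+h\,d\tilde w$, with $U$ compact and convex, and*
$$J[v]=\mathbb E\Big[\int_0^T(\langle A_tx_t,x_t\rangle+\langle B_tv_t,v_t\rangle)dt+\langle Hx_T,x_T\rangle\Big].$$
*Suppose the weights are bounded, $B_t\ge0$, $H\ge0$, and $A_t\ge\delta f_t^\top f_t$ for some $\delta>0$. Then there is an optimal control of the form $u_t=\mu_t(Y^u)$, with $\mu$ nonanticipative, Borel and $U$-valued. The closed-loop system has exactly one $\mathscr F_t$-adapted solution.*

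**Proof.** Theorem 3.2 gives $u$, and $\mathscr F^{Y^u}_t=\mathscr G_t$ gives $\mu$. Write (4) as $Y^u=\mathcal T(Y^0)$. Let $\mathcal S$ subtract from a path $\omega$ the output response to the input $\mu(\omega)$. Every closed-loop solution $Y$ satisfies $\mathcal S(Y)=Y^0$. In particular, $\mathcal T\mathcal S(Y^u)=Y^u$.

By Girsanov's theorem, applied conditionally on $(\xi,w)$, the laws of $Y$ and $Y^u$ are equivalent. Hence $Y=\mathcal T\mathcal S(Y)=\mathcal T(Y^0)=Y^u$ a.s. $\square$

### 3.2. Hölder feedthrough

**Theorem 3.3.** *There is a problem with $U=\mathbb R$, $\phi=\varphi=0$ and a uniformly convex quadratic running cost which has a unique open-loop minimizer but no optimal control. Its function $g$ is bounded and is Hölder in $v$ of every order below one, uniformly in $t$.*

**Proof.** Let $T=1$, $t_j=1/j$, $I_j=[t_{j+1},t_j)$ and $E_j=I_j\cup I_{j+2}\cup I_{j+4}\cup\cdots$. The state is a constant standard Gaussian vector $x=(\xi_0,\xi_1)$. Write $[j]$ for $j$ modulo 2. On $I_j$, set
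$$dY^v_t=(\xi_{[j]}+g(t,v_t))dt+d\tilde w_t,\qquad l=(v-x_{[j+1]})^2+|x|^2.$$
Whatever $g$ is, the unique open-loop minimizer is
$$u_t=\mathbb E[\xi_{[j+1]}\mid\mathscr G_t]=\frac{Y^0(E_{j+1})}{1+|E_{j+1}|},\qquad t\in I_j.$$
It belongs to $\mathscr U^0_{ad}$ by Doob's inequality.

Put $\epsilon_j=(j!)^{-2}$, $\lambda_j=\pi/(2\epsilon_j|I_j|)$, and
$$g(t,v)=\epsilon_jS_{j+1}\big(\lambda_{j+1}(1+|E_{j+1}|)v\big),\qquad t\in I_j.$$
On $I_j$ we have $|g(t,v)-g(t,v')|\le\min\{2\epsilon_j,Cj^6|v-v'|\}$. This gives the uniform Hölder bounds.

Take $\ell_j=\lambda_j1_{E_j}$ in Lemma 2.2. Then $\|\Theta_j\|\ge1$, and $G^u=\epsilon_jS_{j+1}(\Theta_{j+1})$ on $I_j$. Condition (b) follows from $\epsilon_{j+2}/\epsilon_j=O(j^{-4})$. Condition (a) holds with
$$Z_j=\frac\pi{\lambda_j}\Big(\frac{\tilde w(I_j)}{|I_j|}-\frac{\tilde w(I_{j-2})}{|I_{j-2}|}\Big),\qquad j\ge3.$$
Hence $u$ is not admissible. $\square$

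## 4. An LQ case of Problem (MFC)

**Problem (MFLQ).** Let $U=\mathbb R^k$ and $g(t,v)=\tilde g_tv+\bar g_t$. Minimize
$$
\begin{aligned}
J[v]=\frac12\mathbb E\Big\{&\int_0^T\big[\langle Ax,x\rangle+\langle\bar A\mathbb Ex,\mathbb Ex\rangle+\langle Bv,v\rangle+2\langle Dx+\bar D\mathbb Ex+\tilde G,v\rangle+2\langle\tilde F,x\rangle\big]dt\\
&+\langle Hx_T,x_T\rangle+\langle\bar H\mathbb Ex_T,\mathbb Ex_T\rangle+2\langle\tilde L,x_T\rangle+\langle My_0,y_0\rangle+2\langle N,y_0\rangle\Big\}
\end{aligned}
$$
over $\mathscr U_{ad}$. The data are bounded and deterministic, and $A,\bar A,B,H,\bar H,M$ are symmetric. We assume $H\ge0$ and
$$\langle A_tx,x\rangle+2\langle D_tx,v\rangle+\langle B_tv,v\rangle\ge\delta_t|v|^2\quad\text{for all }x,v,\tag{7}$$
where $\delta_t>0$ is measurable on $(0,T]$. If $D=0$ and $A\ge0$, this says $B_t\ge\delta_tI$.

For an integer $d\ge0$, the following condition measures how quickly the control reaches the observation.

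**(R$_d$).** For every deterministic $v\in L^2$, the solution of $\dot\chi=a\chi+bv$, $\chi_0=0$, satisfies
$$\int_0^t|f_s\chi_s+\tilde g_sv_s|^2ds\le Ct^{2d}\int_0^t|v_s|^2ds,\qquad t\le T.$$

Condition (R$_0$) always holds. Condition (R$_1$) holds if $\tilde g=0$, which is the setting of [17, Section 4]. A time-invariant system of relative degree $d$ satisfies (R$_d$).

### 4.1. Admissibility up to the critical exponent

**Theorem 4.1.** *Every open-loop minimizer of Problem (MFLQ) is an optimal control in each of the following cases:*

*(i) (R$_d$) holds and $\delta_t\ge C^{-1}\exp(-Ct^{-(2d+1)})$ for some $C$;*

*(ii) $M=0$ and $\gamma=\bar\gamma=\tilde\gamma=\bar{\tilde\gamma}=0$.*

**Proof.** Let $u$ be an open-loop minimizer. By truncation and continuity, it minimizes $J$ over all square-integrable $\mathscr G_t$-predictable processes.

Fix $i\ge2$ and differentiate $J$ at $u$ in the direction $v=\Pi_{i,\tau}u$. The variation of the forward state is $\chi=\Pi_{i,\tau}x^u$. Both $v$ and $\chi$ have mean zero, and $\Pi_{i,\tau}$ is an orthogonal projection. Therefore
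$$\mathbb E\int_0^T\big[\langle A\chi,\chi\rangle+2\langle D\chi,v\rangle+\langle Bv,v\rangle\big]dt+\mathbb E\langle H\chi_T,\chi_T\rangle=-\mathbb E\langle My^u_0+N,\mathcal Yv\rangle.\tag{8}$$

In case (ii), taking expectations in (1) shows that $\mathbb E\mathcal Yv=0$. With $\tau=T$, equations (7) and (8) give $\Pi_iu=0$ for all $i\ge2$. Hence $\mathcal E(u_t)\le\|u_t\|^2$ for a.e. $t$, and Lemma 2.1(i) applies with $\theta=u$ and $d=0$.

In case (i), note that $v_t=\Pi_iu_t$ for $t\le\tau$. Combining (6), (7) and (8),
$$\int_0^\tau\delta_t\|\Pi_iu_t\|^2dt\le Cq_\tau^i,\qquad i\ge2.\tag{9}$$
Taking $\tau=T$ shows that $\int_s^T\mathcal E(u_t)dt<\infty$ for each $s>0$.

For small $\tau$, we have $iq_\tau^i\le\tau^{i/4}$ for all $i\ge1$. Split the sum defining $\mathcal E$ at an integer $L\ge1$. Using $\sup_t\|u_t\|<\infty$ for $i\le L$ and (9) for $i>L$, we get
$$\int_{\tau/2}^\tau\mathcal E(u_t)dt\le CL\tau+C\exp(C\tau^{-(2d+1)})\,\tau^{L/4}.$$
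Choose $L=\lceil C_1\tau^{-(2d+1)}/\log(1/\tau)\rceil$, with $C_1$ so large that the last term is $O(\tau)$. Then
$$\int_{\tau/2}^\tau t^{2d}\mathcal E(u_t)dt\le\frac C{\log(1/\tau)}\longrightarrow0.$$
Summing over dyadic intervals gives the hypothesis of Lemma 2.1(ii) for $\theta=u$. Condition (5) follows from (R$_d$), because the mean-field terms cancel in the difference between two paths. $\square$

### 4.2. Nonexistence beyond the critical exponent

**Theorem 4.2.** *Let $d\ge0$ be an integer and $\kappa>2d+1$. There is a Problem (MFLQ), with scalar control and observation and bounded time-varying coefficients, such that:*

- *(R$_d$) holds;*
- *$B_t=\delta_t=\exp(-t^{-\kappa})$, and all other quadratic weights vanish;*
- *there is a unique open-loop minimizer, but no optimal control.*

*For $d=1$, the forward and backward states are also scalar, and $g=0$.*

The idea is that the coefficient of $\mathbb Ez$ in the backward equation lets us prescribe many Hermite coefficients of the minimizer. We use this freedom to produce the waves of Lemma 2.2.

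**Proof.** *Step 1: The system.* Let $T=1$ and $\tau_j=(j!)^{-3}$. Note that $\tau_{j\pm1}=\tau_j^{1+o(1)}$ and $j=\tau_j^{o(1)}$. We use stages $j\ge j_0$, with $j_0$ large. Stage $j$ has a noise interval and an observation interval,
$$\mathsf N_j=[\tau_j,2\tau_j),\qquad \mathsf O_j=[2\tau_j,3\tau_j),$$
followed by an action interval $\mathsf A_j$.

The stages are grouped into channels. If $d\ge1$, there is a single channel, and $\mathsf A_j=[3\tau_j,4\tau_j)$. If $d=0$, the even and the odd stages form two channels, and $\mathsf A_j=[2\tau_{j-1},2\tau_{j-1}+\tau_j)$. For each channel, let $\gamma$ be the indicator of its noise intervals and put $X_t=\int_0^t\gamma\,dw$.

For $d\ge1$, the forward state starts at zero, and
$$dx_1=x_2dt+\gamma\,dw,\quad dx_2=x_3dt,\quad\dots,\quad dx_d=v\,dt,\qquad dY^v=1_{\bigcup_j\mathsf O_j}\,x_1dt+d\tilde w.$$
For $d=1$ the state equation means $dx_1=v\,dt+\gamma\,dw$.

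For $d=0$, the forward state consists of the two processes $X$. The observation has unit noise and drift $v$, to which the process $X$ of the channel of stage $j$ is added on $\mathsf O_j$.

In all cases (R$_d$) holds, and $dY^0=X\,dt+d\tilde w$ on $\mathsf O_j$.

Each channel carries a scalar backward equation
$$-dy=(\gamma z+(e-\gamma)\mathbb Ez+\psi v)dt-z\,dw-\tilde z\,d\tilde w,\qquad y_1=0.$$
The bounded functions $e$ and $\psi$ will be supported on the channel's noise and action intervals, respectively. Let
$$dK=(\gamma K+e)dw,\qquad K_0=0.$$
Itô's formula for $(1+K)y$ gives $y_0=\mathbb E\int_0^1(1+K)\psi v\,dt$. Take
$$J[v]=\frac12\mathbb E\int_0^1Bv^2dt+\sum_{\rm channels}\Big(\mathbb E\int_0^1\psi v\,dt-y_0\Big).$$
Completing the square, the unique open-loop minimizer is
$$u_t=B_t^{-1}\sum_{\rm channels}\psi_t\,\mathbb E[K_t\mid\mathscr G_t],\tag{10}$$
provided that this process belongs to $\mathscr U^0_{ad}$.

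*Step 2: A conditional chaos expansion.* From now on, $X,K,e,\psi$ refer to the channel of stage $j$. Put
$$\hat X_j=\mathbb E[X_{\tau_j}\mid\mathscr G_{\tau_j}],\qquad \nu_j\zeta_j=Y^0(\mathsf O_j)-\tau_j\hat X_j,$$
where $\nu_j>0$ and $\|\zeta_j\|=1$. Then $\zeta_j\perp\mathcal H_{\tau_j}$ and $\tau_j\le\nu_j^2\le2\tau_j$.

Let $t\in\mathsf A_j$. Besides $\zeta_j$, the space $\mathcal H_t$ is spanned by $\mathcal H_{\tau_j}$, the increments of $Y^0$ on $\mathsf N_j\cup[3\tau_j,t]$, and the bridge of $\tilde w$ on $\mathsf O_j$. All of these are orthogonal both to $\zeta_j$ and to the increments of $w$ on $\mathsf N_j$. Thus, for deterministic $\ell$,
$$\pi_t\int_{\mathsf N_j}\ell\,dw=\frac{\tau_j}{\nu_j}\Big(\int_{\mathsf N_j}\ell\,ds\Big)\zeta_j.\tag{11}$$

Set $R_j=\exp((3\tau_{j-1})^{-\kappa})$. For a polynomial $p_j$ to be chosen, define
$$e_s=R_j^{-1}p_j(2-s/\tau_j)\ \text{ on }\mathsf N_j,\qquad \psi_t=R_jB_t\ \text{ on }\mathsf A_j.$$
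Since $\mathsf A_j\subset[0,3\tau_{j-1}]$, we have $0\le\psi\le1$. For $t\in\mathsf A_j$,
$$K_t=K_{\tau_j}\exp\big(w(\mathsf N_j)-\tau_j/2\big)+\sum_{i\ge1}\int_{\tau_j<s_1<\dots<s_i<2\tau_j}e_{s_1}\,dw_{s_1}\cdots dw_{s_i}.$$
The channel receives neither noise nor observations during $\mathsf A_j$. So (10) equals a single random variable $u_j$ on that interval.

Apply $\Gamma(\pi_t)$ and use (11). With $\mathsf h_i$ the orthonormal Hermite polynomials,
$$u_j=\sum_{i\ge1}c_{ji}\mathsf h_i(\zeta_j)+\Delta_j,\qquad c_{ji}=\frac{i\varrho_j^i}{\sqrt{i!}}\int_0^1p_j(s)s^{i-1}ds,\tag{12}$$
where
$$\varrho_j=\tau_j^2/\nu_j\asymp\tau_j^{3/2},\qquad \|\Delta_j\|\le CR_j\sup_{s<\tau_j}|e_s|.\tag{13}$$

*Step 3: Choice of the polynomials.* For a control equal to $u_i$ on each $\mathsf A_i$ and zero elsewhere,
$$\int_{\mathsf O_j}G^udt=\sum_{i>j}W_{ji}u_i.$$
If $d\ge1$, then $W_{ji}=\int_{\mathsf O_j}\int_{\mathsf A_i}\frac{(t-s)^{d-1}}{(d-1)!}\,ds\,dt$. If $d=0$, then $W_{j,j+1}=\tau_{j+1}$ and the other $W_{ji}$ vanish. In both cases,
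$$W_{j,j+1}\asymp\tau_j^d\tau_{j+1},\qquad 0\le W_{ji}\le C\tau_j^d\tau_i.\tag{14}$$
Put
$$\lambda_j=\frac\pi{2W_{j,j+1}},\qquad \Lambda_j=\lambda_j\nu_j,\qquad \Theta_j=\Lambda_j\zeta_j,\qquad n_j=\lceil j^{12}\Lambda_j^2\rceil.$$
Then $\Lambda_j\to\infty$ and
$$n_j=\tau_j^{-(2d+1)+o(1)}.\tag{15}$$

Since $S_j$ is odd and bounded by one, $S_j(\Theta_j)=\sum_{i\ge1}a_{ji}\mathsf h_i(\zeta_j)$ with $|a_{ji}|\le1$. Since $S_j$ is $j^2$-Lipschitz,
$$\sum_{i>n_j}a_{ji}^2\le j^4\Lambda_j^2/n_j\le j^{-8}.\tag{16}$$

We need an elementary fact. Given $\mu_1,\dots,\mu_L$, the polynomial $p$ of degree less than $L$ with $\int_0^1p(s)s^{i-1}ds=\mu_i$ satisfies
$$\sup_{[0,1]}|p|\le L^28^L\max_i|\mu_i|\le32^L\max_i|\mu_i|.$$
To see this, expand $p$ in shifted Legendre polynomials. The one of degree $i$ is bounded by one, has squared norm $1/(2i+1)$, and has coefficients with absolute sum at most $8^i$.

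Choose $p_j$ of degree less than $2n_j$ so that $c_{ji}=a_{ji}$ for $i\le n_j$, and $c_{ji}=0$ for $n_j<i\le2n_j$. Then
$$\sup_{[0,1]}|p_j|\le1024^{n_j}\sqrt{n_j!}\,\varrho_j^{-n_j}.\tag{17}$$
For $i>2n_j$, (12) and (17) give $|c_{ji}|\le1024^{n_j}\varrho_j^{\,i-n_j}$. Therefore, for large $j$,
$$\sum_{i>2n_j}|c_{ji}|\le(1024\varrho_j)^{n_j}\le j^{-4}.\tag{18}$$

By (15), the logarithm of the right side of (17) is $\tau_j^{-(2d+1)+o(1)}$. On the other hand, $\log R_j=\tau_j^{-\kappa+o(1)}$. Because $\kappa>2d+1$, for large $j$ we have
$$\sup_{[0,1]}|p_j|\le R_j^{1/3},\qquad R_j\le R_{j+1}^{1/3}.$$
The definitions for stage $j$ do not depend on $j_0$, so we may now fix $j_0$ such that all these estimates hold for $j\ge j_0$. Then $|e|\le1$, and (13) gives $\|\Delta_j\|\le CR_{j+1}^{-1/3}$. Together with (16) and (18), this proves
$$\|u_j-S_j(\Theta_j)\|\le Cj^{-4}.\tag{19}$$
In particular, $\mathbb E\sup_j|u_j|^2<\infty$. Thus (10) is the unique open-loop minimizer.

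*Step 4: Loss of information.* We apply Lemma 2.2 with $t_j=3\tau_j$. The variables $Z_j=\pi\zeta_j/\Lambda_j$ satisfy (a).

Write $\hat X_j=\int_0^{\tau_j}\hat\ell_j\,dY^0$. Since the observation noise is independent of the signal, $\int_0^{\tau_j}\hat\ell_j^2dt\le\|\hat X_j\|^2\le1$. The kernel of $\Theta_j$ is $\ell_j=\lambda_j(1_{\mathsf O_j}-\tau_j\hat\ell_j)$, so
$$\int_0^{t_j}\ell_jG^udt=\frac\pi2u_{j+1}+\lambda_j\sum_{i>j+1}W_{ji}u_i-\lambda_j\tau_j\int_0^{\tau_j}\hat\ell_jG^udt.$$
By (19), $\sum_jj^6|u_j-S_j(\Theta_j)|^2<\infty$ a.s. Hence the first term is $\frac\pi2S_{j+1}(\Theta_{j+1})+O(j^{-3})$. By (14), the second is $O(\tau_{j+2}/\tau_{j+1})=O(j^{-3})$. By (R$_d$), the third is bounded by
$$C\lambda_j\tau_j^{d+3/2}\sup_t|u_t|=O(j^3\tau_j^{1/2})=O(j^{-3}).$$
Thus (b) holds, and $u$ is not admissible. $\square$

## 5. Application to Problem (AL)

Return to the firm of Section 1.2. Suppose that its utility solves the backward equation in (1), and that its injections are restricted to a compact interval. Let
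$$J[v]=\frac12\mathbb E\Big[\int_0^T\big(A_t(x^v_t-\mathbb Ex^v_t)^2+B_tv_t^2\big)dt+H(x^v_T-\mathbb Ex^v_T)^2-2Ny^v_0\Big],$$
with bounded nonnegative weights. For $A=0$ this is the cost of Problem (AL) in [17].

Theorem 3.2 gives an optimal strategy, computable from the actual stock price, in two situations:

- If $\inf_tB_t>0$, condition (A2) applies. The injections may then have any direct effect on the price drift that is Lipschitz, uniformly in time.
- If they have no direct effect and $A_t\ge\delta f_t^2$ for some $\delta>0$, condition (A1) applies. The injections may then be free of cost.

## 6. Concluding remarks

We close with three limitations. (1) Theorem 4.1 concerns a given open-loop minimizer. When the control weight degenerates, such a minimizer need not exist. (2) The coefficients in Theorems 3.3 and 4.2 switch infinitely often near $t=0$. We do not know whether Theorem 4.2 has an analogue with time-invariant state and observation equations. (3) Conditions (A1) and (A2) are only sufficient. They do not cover a constrained problem with a nonzero sensor and a purely terminal cost.

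## Appendix

For a path $\eta$, write $|\eta|_t^2=\int_0^t|\dot\eta_s|^2ds$ if $\eta$ starts at zero and is absolutely continuous on $[0,t]$. Otherwise put $|\eta|_t=\infty$. The first lemma is essentially the estimate of [1]. We include a proof because we need joint measurability in time.

**Lemma A.1.** *Let $\theta$ be $\mathscr G_t$-predictable with $\|\theta\|_2<\infty$. There is a jointly Borel function $m_t(\omega)\in[0,\infty]$ such that $\int m_t^2d\mathbb Q\le C\mathcal E(\theta_t)$ for a.e. $t$, and*
$$|\theta_t(\omega)-\theta_t(\omega')|\le(m_t(\omega)+m_t(\omega'))\,|\omega-\omega'|_t$$
*whenever $|\omega-\omega'|_t<\infty$.*

**Proof.** We may assume that $\theta$ is scalar and $\mathbb Q$ is centered. Put $F=\theta_t$. Let $Q_\varepsilon(\omega,\cdot)$ be the law of $e^{-\varepsilon}\omega+\sqrt{1-e^{-2\varepsilon}}\,Y^0$, which is the Mehler kernel of $P_\varepsilon$. Define
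$$m_t(\omega)=C_2\sup_{\varepsilon\in2^{\mathbb Z}}\varepsilon^{-1/2}\int|F(\eta)-F(\omega)|\,Q_\varepsilon(\omega,d\eta).$$

Apply the Cameron–Martin formula to $\tilde w$, and then Pinsker's inequality. Restricted to $[0,t]$, the measures $Q_\varepsilon(\omega,\cdot)$ and $Q_\varepsilon(\omega',\cdot)$ are at total variation distance at most $C\varepsilon^{-1/2}|\omega-\omega'|_t$.

If $|\omega-\omega'|_t=0$, then $F(\omega)=F(\omega')$. Otherwise choose a dyadic $\varepsilon\asymp|\omega-\omega'|_t^2$ that makes this distance at most $1/2$. Integrate
$$|F(\omega)-F(\omega')|\le|F(\eta)-F(\omega)|+|F(\eta)-F(\omega')|$$
against the common part of the two measures. For a suitable $C_2$, this proves the pointwise estimate.

Next let $\mathcal E(F)<\infty$. We use the dimension-free Gaussian inequality $\mathbb E|V-\mathbb EV|\le C\,\mathbb E|DV|$ of [13]. Applied under $Q_\varepsilon$, first for polynomial $F$ and then by approximation, it gives
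$$\int|F(\eta)-F(\omega)|\,Q_\varepsilon(\omega,d\eta)\le C\sqrt\varepsilon\,P_\varepsilon|DF|(\omega)+|P_\varepsilon F-F|(\omega)\quad\mathbb Q\text{-a.e.}$$
Stein's maximal inequality [1, Theorem 2.2] gives $\|\sup_\varepsilon P_\varepsilon|DF|\|^2\le C\mathcal E(F)$. Finally, $\sum_{\varepsilon\in2^{\mathbb Z}}\varepsilon^{-1}(1-e^{-i\varepsilon})^2\le Ci$, so
$$\sum_{\varepsilon\in2^{\mathbb Z}}\varepsilon^{-1}\|P_\varepsilon F-F\|^2\le C\mathcal E(F).$$
These two bounds prove the norm estimate. $\square$

**Proof of Lemma 2.1.** Put $I_s(\omega)=\int_s^Tt^{2d}m_t(\omega)^2dt$. In case (i), $I_0<\infty$ a.s. In case (ii), $I_s/\log(1/s)\to0$ in $L^1$, and hence a.s. along a deterministic sequence $s_i\downarrow0$. Choose a Borel set $\Omega_0$ of full measure on which the relevant statement and (5) hold, $u$ is bounded, and $\theta$ is square integrable in time (bounded, in case (ii)).

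Let $\mathcal T(\omega)=\omega+\int_0^\cdot G^u(\omega)dt$. Suppose that $\omega,\omega'\in\Omega_0$ and $\mathcal T(\omega)=\mathcal T(\omega')$ on $[0,t_0]$. Put $r(t)=\int_0^t|\theta_s(\omega)-\theta_s(\omega')|^2ds$. For $t\le t_0$, (5) gives
$$|\omega-\omega'|_t^2\le C_{\omega,\omega'}t^{2d}r(t).$$
By Lemma A.1 and Gronwall's inequality,
$$r(t_0)\le r(s)\exp\big(2C_{\omega,\omega'}(I_s(\omega)+I_s(\omega'))\big),\qquad 0\le s\le t_0.$$
In case (i), take $s=0$. In case (ii), $r(s_i)=O(s_i)$, while the exponential is $s_i^{-o(1)}$. In both cases $r(t_0)=0$, so $\omega=\omega'$ on $[0,t_0]$.

Let $E$ be a Borel event depending only on the path up to $t_0$. The images of $\Omega_0\cap E$ and $\Omega_0\setminus E$ under $\omega\mapsto\mathcal T(\omega)|_{[0,t_0]}$ are disjoint analytic sets. By Lusin's theorem [8, Theorem 14.7], a Borel set separates them. Hence $\{Y^0\in E\}\in\mathscr F^{Y^u}_{t_0}$. Thus $\mathscr G_{t_0}\subseteq\mathscr F^{Y^u}_{t_0}$ for every $t_0$, and $u$ is admissible. $\square$

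**Proof of Lemma 2.2.** Regard $\Theta_j$ as a measurable linear functional of the path, so that $\Theta_j(Y^u)=\Theta_j(Y^0)+\int_0^{t_j}\ell_jG^udt$. Put
$$s_j=\operatorname{sgn}\sin\Theta_j(Y^0),\qquad \chi_j(\omega)=-\operatorname{sgn}\cos\Theta_j(\omega).$$
Since $\|\Theta_j\|\ge1$, we have $\mathbb P(|\sin\Theta_j(Y^0)|<j^{-2})\le Cj^{-2}$. By Borel–Cantelli, a.s. for all large $j$ we have $|\sin\Theta_j(Y^0)|\ge j^{-2}$, and so $S_j(\Theta_j(Y^0))=s_j$. Now $\cos(x+\pi s/2)=-s\sin x$ for $s=\pm1$. Hence (b) implies
$$s_j=s_{j+1}\chi_j(Y^u)\qquad\text{for all large }j,\text{ a.s.}\tag{20}$$

Suppose that $u$ is admissible. Then $s_j=\sigma_j(Y^u)$ for a Borel sign $\sigma_j$ depending only on the path up to $t_j$.

A Brownian motion plus an adapted, a.s. square-integrable drift has a law absolutely continuous with respect to Wiener measure [11, Chapter 7]. Also, $\mathbb Q$ is equivalent to Wiener measure, by conditioning on $(\xi,w)$. So the law of $Y^u$ is absolutely continuous with respect to $\mathbb Q$. By (20), there are an index $i$ and a sign $s$ such that
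$$E=\{\sigma_i=s,\ \ \sigma_j=\sigma_{j+1}\chi_j\text{ for all }j\ge i\}$$
has positive $\mathbb Q$-measure.

For $j\ge i$, consider the shift $\eta_j(t)=\mathbb E[Z_jY^0_t]$. By (a), it vanishes on $[0,t_{j+1}]$ and so leaves $\sigma_{j+1}$ unchanged. Almost everywhere, it reverses $\chi_j$ and preserves $\chi_i,\dots,\chi_{j-1}$. Since $\sigma_i=\sigma_{j+1}\chi_i\cdots\chi_j$ on $E$, it follows that
$$\mathbb Q(E\cap(E-\eta_j))=0.$$
But the Cameron–Martin norm of $\eta_j$ for $\mathbb Q$ is at most $\|Z_j\|$, which tends to zero. Therefore $\mathbb Q(E\cap(E-\eta_j))\to\mathbb Q(E)>0$, a contradiction. $\square$

**Proof of Lemma 2.3.** For $\zeta\in L^2(\mathscr F_0)$, let $k_0=\zeta$ and
$$dk=(\beta^\top k+\bar\beta^\top\mathbb Ek)dt+(\gamma^\top k+\bar\gamma^\top\mathbb Ek)dw+(\tilde\gamma^\top k+\bar{\tilde\gamma}^\top\mathbb Ek)d\tilde w.\tag{21}$$
Let $\dot\chi=a\chi+\bar a\mathbb E\chi+bv$ with $\chi_0=0$. Itô's formula gives
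$$\mathbb E\langle\zeta,\mathcal Yv\rangle=\mathbb E\Big[\langle k_T,\rho\chi_T+\bar\rho\,\mathbb E\chi_T\rangle+\int_0^T\langle k,\alpha\chi+\bar\alpha\mathbb E\chi+\psi v\rangle dt\Big].\tag{22}$$
The map $v\mapsto\chi$ commutes with $\Pi_{i,\tau}$. So (6) follows once we prove
$$\sup_t\|\Pi_{i,\tau}k_t\|\le Cq_\tau^i\|\zeta\|.\tag{23}$$

Put $R=\sqrt{2T/\tau}$. Let $k^R$ solve (21) with its diffusion coefficients multiplied by $R$ on $[0,\tau]$. Since $R^2\tau=2T$, Gronwall's inequality gives $\sup_t\|k^R_t\|\le C\|\zeta\|$, uniformly in $\tau$.

Let $S$ be the contraction of $\mathcal H$ that divides the Brownian increments on $[0,\tau]$ by $R$ and fixes their orthogonal complement. Then $\Gamma(S)$ fixes $\zeta$ and preserves expectations. It passes inside Itô integrals with the factor $1/R$ on $[0,\tau]$ and the factor 1 afterwards. By uniqueness for (21), $k_t=\Gamma(S)k^R_t$. Hence
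$$\|\Pi_{i,\tau}k_t\|\le\|\pi_\tau S\|^i\,\|k^R_t\|.$$

To estimate $\|\pi_\tau S\|=\|S\pi_\tau\|$, take $V=\int_0^\tau\ell^\top d(Y^0-\mathbb EY^0)$ with $\ell$ deterministic. Such variables are dense in $\mathcal H_\tau$. Split $V=V_\xi+V_w$ into its initial and Brownian parts. We have
$$\|V_\xi\|^2\le C\tau\int_0^\tau|\ell|^2dt,\qquad \|V_w\|^2\ge\int_0^\tau|h^\top\ell|^2dt.$$
Thus $\|V_\xi\|^2\le C_0\tau\|V_w\|^2$ for a constant $C_0$. Since $SV=V_\xi+V_w/R$,
$$\|S\pi_\tau\|^2\le\frac{C_0\tau+\tau/(2T)}{1+C_0\tau}=:q_\tau^2.$$
This number is less than one and at most $C\tau$, which proves (23).

For compactness, let $L\ge1$ and suppose that $\Pi_i\zeta=0$ for all $i<L$. Then $\mathbb Ek=0$, so $k_t=\Phi_t\zeta$ for a random matrix $\Phi_t$ independent of $\xi$. Hence $\Pi_ik_t=0$ for $i<L$. By (22) and (23),
$$|\mathbb E\langle\zeta,\mathcal Yv\rangle|\le Cq_T^L\|\zeta\|\,\|v\|_2.$$
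The chaoses of order less than $L$ in $L^2(\mathscr F_0)$ span a finite-dimensional space. Therefore $\mathcal Y$ is a norm limit of finite-rank operators, and so is compact [9]. $\square$
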